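# Time, Not Memory, Buys Bandwidth: Tight Bit Bounds for Decentralized Averaging and Linear Speedup on Changing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized decentralized SGD sends a few bits per parameter whenever two workers meet. We ask how many bits are necessary when the network changes unpredictably. Suppose that $n$ workers meet in pairs, information can pass between any two of them within $D$ steps, and gossip mixes within $t_{\rm mix}$ steps. We determine, up to polylogarithmic factors, the worst-case cost of averaging high-dimensional models within $K$ steps. It is $1+D\min\{1,n/K\}$ bits per parameter per worker when $K$ lies between $D$ and $t_{\rm mix}$, and it falls to $1$ once $K$ exceeds $t_{\rm mix}$.

The lower bound holds for every algorithm, with unlimited memory and arbitrary coding, against a network drawn in advance. It already applies to obtaining linear speedup on a quadratic with identically distributed data, and it exceeds cut-set bounds by a factor of up to $n/\mathrm{polylog}\,n$. The matching algorithms use modular arithmetic and $o(1)$ bits of additional memory per parameter.

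## 1 Introduction

The main promise of decentralized SGD is *linear speedup*: $n$ workers that talk only to their current neighbors reach the accuracy of one machine holding all of their samples [2, 3]. The price is that a model-sized message is sent in every contact.

Quantization shortens these messages. Early methods paid for it with memory, by storing replicas of models [4, 5]. Lu and De Sa [1] removed this cost with Moniqua, which sends parameters modulo a small number and decodes them against the receiver's own model. For asynchronous training they assume that the sequence of gossip matrices has a finite mixing time $t_{\rm mix}$, and they send $O(\log t_{\rm mix})$ bits per parameter in every contact.

This leaves the underlying question open: *on a changing network, how many bits does linear speedup require, and can more memory or more time reduce that number?*

The standard lower-bound methods do not answer it. Oracle bounds count rounds. Cut-set bounds stay valid when the future of the network is known, and in that case two vectors per worker are enough. A larger bound has to come from the workers' ignorance of future contacts.

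Let $D$ be the flooding time of the network, let $K$ be the deadline, and put
$$\Phi=D\cdot\min\{1,\,n/K\}.$$
We prove the following.

- **A lower bound for every algorithm.** If $D\le K\le t_{\rm mix}/3$, linear speedup requires $\Omega(\Phi/\log^2n)$ bits per parameter per worker. This is the main result. (Section 4)
- **Matching algorithms.** Averaging is possible with $\tilde O(1+\Phi)$ bits per parameter per worker, and with $\tilde O(1)$ bits once $K$ exceeds $t_{\rm mix}$ by a polylogarithmic factor. (Section 5)
- **The role of memory.** The lower bound allows unlimited memory, while the algorithms add $o(1)$ bits per parameter. In the worst case, memory therefore saves at most polylogarithmic factors. (Section 5)

**Intuition behind the lower bound.** A worker that meets a stranger cannot tell whether this contact is the only route for its data or one of many redundant routes. In the first case it must transmit, and in the second case transmitting is wasteful.

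To make this precise, number $\Lambda=2^h$ workers from $0$ to $\Lambda-1$. The *tree* is the $h$-step schedule in which, at step $t$, every worker $p<2^{t-1}$ contacts worker $p+2^{t-1}$. The workers $v\ge\Lambda/2$ are its *leaves*. The *path to $v$* keeps one contact of the tree at each step $t$: the one where $p$ is formed by the $t-1$ lowest bits of $v$. Its last contact is $\{v-\Lambda/2,\,v\}$.

**Lemma 1.** *Fix any algorithm, its data, its random choices and the workers' starting states. The last contact of the path to $v$ has the same transcript as that contact has in the tree. Hence, on average over the leaves $v$, it carries at most a $2/\Lambda$ fraction of the bits sent in the tree.*

We build a network in which, for most groups of workers, data can leave only along such paths, and each path might have been a tree. Every useful bit then costs about $\Lambda$ bits.

## 2 Related Work

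**Table 1.** Communication per worker. Bits are counted per parameter.

| Result | Type | Communication |
|---|---|---|
| Moniqua [1] | Upper bound, no additional memory | $O(\log t_{\rm mix})$ bits in every contact |
| Distributed estimation [10–12] | Lower bound, all algorithms | $\Omega(1)$ bits in total |
| Gossip aggregation [17] | Lower bound, address-oblivious algorithms | $\Omega(\log n)$ messages |
| **Theorem 1** | Lower bound, all algorithms | $\Omega(\Phi/\log^2n)$ bits in total, before mixing |
| **Theorem 2** | Upper bound, $o(1)$ additional bits of memory | $\tilde O(1+\Phi)$ bits in total, and $\tilde O(1)$ after mixing |

**Quantized decentralized training.** Tang et al. [4] and Koloskova et al. [5] compress differences from stored estimates. Moniqua [1] and the Wyner–Ziv estimators of Mayekar et al. [6] use the receiver's data as side information. Yang et al. [7] recently combined compression with accelerated gossip on a fixed graph.

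**Lower bounds.** Kovalev et al. [8] and Huang and Yuan [9] characterize round complexity on time-varying networks, for span-based or zero-respecting algorithms. Gaussian mean estimation at the centralized rate needs $\Omega(1)$ bits per parameter per machine [10–12]. Su and El Gamal [13] and Xu and Raginsky [14] prove information-theoretic bounds for fixed networks.

**Aggregation in dynamic networks.** The closest model is that of Cornejo et al. [15] and Bramas et al. [16]. They prove strong negative results for online aggregation when data cannot be duplicated, or when each node transmits only once. Chen and Pandurangan [17] treat address-oblivious gossip. Ahmadi et al. [18] prove polynomial message lower bounds for token forwarding by local broadcast against an adaptive adversary.

**How this paper improves on prior work.** We know of no earlier bound showing that unrestricted averaging algorithms need polynomially many bits per parameter per worker. We also know of no earlier tight relation between the deadline and the number of bits.

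Several tools are borrowed. Lemma 4 is a form of the van Trees and Fisher information argument of Barnes et al. [12]. The algorithms use Moniqua's decoder, modular sums in the spirit of Körner and Marton [19], and the choice of non-cancelling coefficients from network coding [20]. Their phases follow the pattern of Borůvka's algorithm. Lemma 7 combines majority-vote cancellation [21] with a divisible sandpile [22].

## 3 Setting and Notation

**Networks.** There are $n\ge2$ workers, and models have dimension $d$. A *schedule* specifies a matching of the workers at each step $t=1,2,\dots$. Each matched pair is a *contact* and has a weight $w\in[0,1]$. The gossip matrix $W_t$ has the block $\begin{pmatrix}1-w&w\\w&1-w\end{pmatrix}$ on each contact and is the identity elsewhere.

The schedule is fixed in advance but is not revealed to the workers. A *chain* from $i$ to $j$ is a walk from $i$ to $j$ along contacts at increasing steps. We use two assumptions.

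**(A1) Flooding time.** Any $D$ consecutive steps contain a chain from every worker to every other worker.

**(A2) Mixing time.** For every $t$ and every probability vector $\nu$,
$$\left\|\nu^\top W_{t+1}\cdots W_{t+t_{\rm mix}}-\mathbf 1^\top/n\right\|_1\le1/2 .$$

Assumption (A2) is the mixing condition of [1]. By Lemma 9, it implies (A1) with $D=t_{\rm mix}\lceil\log_24n\rceil$, and reversing the order of the product changes $t_{\rm mix}$ by at most that logarithmic factor.

**Algorithms.** Workers have identifiers, unlimited memory and computation, shared randomness and a common step counter. In a contact they alternate turns, smaller identifier first. In each turn a worker sends one bit or passes, and two consecutive passes end the contact. Passing is free.

A worker's moves may depend on its own data and on the partners, weights and transcripts of its own contacts so far. It does not observe contacts between other workers. The *cost* of an algorithm is
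$$\mathcal B=\frac{\mathbb E[\text{number of bits sent in steps }1,\dots,K]}{nd}.$$

**Averaging.** As in [1], worker $i$ holds $x_i\in\mathbb R^d$, and a bound $\|x_i-x_j\|_\infty<\theta$ is known. An algorithm solves *$(\varepsilon,\delta)$-averaging* if, with probability at least $1-\delta$, every worker outputs $\frac1n\sum_ix_i$ to within $\varepsilon\theta$ in each coordinate. Here $\varepsilon,\delta\in(0,1]$.

**Linear speedup.** Our hard objective is the same at all workers:
$$f(x)=\tfrac12\|x-\mu\|^2,\qquad \tilde g(x;\xi)=x-\xi,\qquad \xi\sim\mathcal N(\mu,\sigma^2I/d).\tag{1}$$
Each worker draws one sample per step. An output $Y$ has *speedup* $S$ if $\mathbb E\|\nabla f(Y)\|^2=\sigma^2/(SK)$. A worker's own sample mean has speedup $1$, and the mean of all samples has speedup $n$. The output must be held by a worker, so a final averaging of the local models is charged like any other communication.

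**Why cuts are not enough.** If the schedule is known, (A1) gives a tree of chains into worker 1 in the first $D$ steps, and a tree out of it in the next $D$. Adding along the first and broadcasting along the second takes $2(n-1)$ vector transmissions. An argument that survives revealing the schedule cannot prove more than this.

## 4 A Lower Bound for Every Algorithm

Write $\lambda=\lceil\log_2n\rceil$.

**Theorem 1.** *Let $0<\gamma\le1/8$, $d\ge n$, $K\ge D$ and $\Phi\ge40\lambda^2/\gamma^2$. In problem (1), draw $\mu\sim\mathcal N\big(0,\frac{\sigma^2}{\gamma nKd}I\big)$. There is a random schedule, independent of the data and of the algorithm, that always satisfies (A1), and (A2) with $t_{\rm mix}=3K$, and has the following property. If an algorithm has cost*
$$\mathcal B\le\frac{\gamma^4}{4000}\cdot\frac{\Phi}{\lambda^2},$$
*then the output $Y$ of each worker after $K$ steps satisfies*
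$$\mathbb E\|\nabla f(Y)\|^2\ge\frac{\sigma^2}{7\gamma nK}.$$
*This holds even if the workers receive all their samples before step 1. Expectations include $\mu$ and the schedule.*

**The construction.** Set
$$P=\lfloor D/2\rfloor,\qquad T=\lceil K/P\rceil,\qquad R=\left\lfloor\frac{\gamma^2\Phi}{40\lambda^2}\right\rfloor .$$
Let $\Lambda=2^h$ be the least power of two with $\Lambda\ge RT\lambda^2$, and let $N=\lceil2\Lambda/(\gamma R)\rceil$.

A *district* consists of $2\Lambda$ *pool* workers and $R$ *clusters* of $N$ workers each. Every cluster has a leader. We form as many disjoint districts as possible and put the remaining workers in the pool as well. Over time, some pool workers join clusters. Membership is our own bookkeeping and is not announced.

The schedule starts with $T$ periods of $P$ steps, generated by Algorithm 1. All weights are $1/2$. To *broadcast* in a set means to run the $\lambda$-step tree on it, numbering the source $0$ and the other members consecutively, and omitting contacts with absent numbers. To *gather* means to run these steps in reverse. These words describe only the contacts. The training algorithm may use them as it likes.

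> **Algorithm 1: one period of the hard schedule**
>
> 1. Every cluster gathers to its leader.
> 2. The districts act in parallel. Within a district, the $R$ clusters take turns of $\lambda^2$ steps, each running the following *gadget*.
>    - Independently draw leaves $v_1,\dots,v_\lambda$ uniformly, and $J\in\{1,\dots,\lambda\}$ with $\Pr(J=j)=\pi_j=2^{j-1}/(2^\lambda-1)$. Let $r_1$ be the leader.
>    - For level $j=1,\dots,J$, give $r_j$ the number $0$. Give the numbers $1,\dots,\Lambda-1$ to the first $\Lambda-1$ of the district's workers that were in the pool before this gadget and have had no contact in it.
>    - If $j<J$, run the path to $v_j$, and let $r_{j+1}$ be the worker numbered $v_j$. If $j=J$, run the whole tree.
>    - Every worker with a contact at a level $j<J$, except $r_J$, belongs to the cluster from the start of the gadget onward.
> 3. The whole pool gathers to one member, who then broadcasts in the pool.
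> 4. For each cluster, one more pool worker of its district joins it and then contacts its leader.
> 5. Every leader broadcasts in its cluster. Unused steps are idle.

When $J\ge2$, exactly one contact of the gadget joins the cluster to a non-member. It is the last contact of level $J-1$, and we call it the *exit*.

The law of $J$ serves two purposes. The event $J=1$ exposes the leader directly to the pool, so it must be rare. An exit at level $j$ must also be not much likelier than a tree at level $j$, so that Lemma 1 can charge for it. Doubling the probabilities achieves both with $\lambda$ levels.

**Bits per step.** Suppose that $K\le n$ and that $K$ is within a polylogarithmic factor of $D$. Then linear speedup requires $1/\mathrm{polylog}\,n$ bits per parameter per worker in an average *step*. At this speed, no compressor, error-feedback scheme or network code can go substantially below one bit per parameter.

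**Size of the bound.** For $D=n$ and $K=n\cdot\mathrm{polylog}\,n$, the total is $\tilde\Omega(n^2d)$ bits. Up to logarithms, this is the cost of sending every worker's vector to every other worker.

## 5 Matching Algorithms

The algorithms add residues exactly and decode only at the end. At any time the required sum is split among some workers, called *homes*. Reducing the number of homes to $k_0$ takes few bits, but needs about $Dn/k_0$ steps under (A1) and about $t_{\rm mix}$ steps under (A2). Collecting from $k_0$ homes is fast, but costs about $\min\{D,k_0\}$ vectors per worker.

> **Algorithm 2: averaging with a deadline**
>
> 1. Let $q$ be the product of the first $\lceil\log_2(4n/\varepsilon)\rceil$ primes. Worker $i$ rounds $x_i/(\varepsilon\theta)$ to the nearest $u_i\in\mathbb Z^d$ and sets $h_i=u_i\bmod q$. All workers are homes.
> 2. While there are more than $k_0$ homes, run a merging phase (Lemmas 5–7).
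> 3. For each prime $p\mid q$, deliver $\sum_ih_i\bmod p$ to all workers (Lemma 8). This determines $u=\sum_iu_i$ modulo $q$.
> 4. Worker $i$ recovers $u=nu_i+\big((u-nu_i)\bmod q\big)$, with residues in $[-q/2,q/2)$, and outputs $\varepsilon\theta u/n$.

**Theorem 2.** *Let $\ell=\log_2\frac{4n}{\varepsilon\delta}$. There is an absolute constant $c$ such that $(\varepsilon,\delta)$-averaging can be solved within $K$ steps*

1. *at cost $\ell^c(1+\Phi)+o(1)$, if (A1) holds and $K\ge\ell^cD$;*
2. *at cost $\ell^c+o(1)$, if (A2) holds and $K\ge\ell^ct_{\rm mix}$.*

*Besides its model, each worker stores $d/\ell$ bits and an amount of control data independent of $d$. The term $o(1)$ is the cost of control messages and vanishes as $d\to\infty$.*

Control messages have $\tilde O(n)$ expected bits per contact. They are negligible once $d$ exceeds $nK$ by logarithmic factors.

**The complete trade-off.** Let $\mathcal B^*$ be the least worst-case cost of $(1/n,1/n^2)$-averaging within $K$ steps, over all schedules satisfying (A1) and (A2). We assume that such a schedule exists.

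**Theorem 3.** *There is an absolute constant $c'$ such that, for all large $n$ and all $d$ large enough in terms of the other parameters,*
$$\mathcal B^*=\begin{cases}\tilde\Theta\big(1+D\min\{1,n/K\}\big)&\text{if }D\log^{c'}n\le K\le t_{\rm mix}/3,\\[2pt]\tilde\Theta(1)&\text{if }K\ge t_{\rm mix}\log^{c'}n.\end{cases}$$
*Here $\tilde\Theta$ hides only powers of $\log n$.*

Before the mixing time, waiting gains nothing until $K$ reaches $n$. From then on the cost falls like $nD/K$, until it is polylogarithmic. At the mixing time it collapses, possibly by a factor of nearly $n$.

**Non-convex SGD.** Let $f=\frac1n\sum_if_i$ be $L$-smooth, and let $\Delta=f(x_0)-\inf f$. Suppose the workers' stochastic gradients are independent and unbiased, have variance at most $\sigma^2>0$, and are bounded by $G_\infty$ in each coordinate.

Split $K=2UB$ steps into $U$ updates. In each update, the workers sample gradients at their common model for $B$ steps, average the minibatch gradients by Algorithm 2 for $B$ steps, and take a step of size $1/L$.

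**Corollary 1.** *Take $\theta=3G_\infty$, $\varepsilon=\min\{1,\sigma/(\theta\sqrt{dnB})\}$ and failure probability $\delta/U$ in each call, and define $\ell$ accordingly. Suppose (A2) holds and $B\ge\ell^ct_{\rm mix}$. Then the cost is $U\ell^c+o(1)$. With probability at least $1-\delta$, all workers follow one sequence $x_0,x_1,\dots$, and this sequence satisfies*
$$\frac1U\sum_{r<U}\mathbb E\|\nabla f(x_r)\|^2\le\frac{2L\Delta}{U}+\frac{6\sigma^2U}{nK}.$$

For large $K$, taking $U$ of order $\sqrt{L\Delta nK}/\sigma$ gives the rate $O(\sigma\sqrt{L\Delta/(nK)})$. For fixed $L,\Delta,\sigma$, this uses $\tilde O(\sqrt{n/K})$ bits per parameter per step.

## 6 Conclusions

We have determined the worst-case bit cost of high-dimensional averaging on changing networks, up to polylogarithmic factors. It depends on the deadline and essentially not on memory. The mixing time used by Lu and De Sa marks the point at which the polynomial cost of an unknown future disappears.

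The logarithmic factors remain open, as do the narrow ranges of $K$ near $D$ and near $t_{\rm mix}$. The upper bounds need large $d$, and they control the average load over workers rather than the maximum. We also have not shown that general non-convex objectives force the lower bound to be paid once per update.

---

# Supplementary Material

## A Overview

Section B proves Lemma 1 and Theorem 1. Section C proves Theorem 2. Section D derives Theorem 3 and Corollary 1. In Sections B and C, the main proof comes before the lemmas that it uses.

## B The Lower Bound (Proof of Theorem 1)

### B.1 Notation

The hypotheses give $\gamma^2\Phi/(80\lambda^2)\le R\le\gamma^2\Phi/(40\lambda^2)$ and $R\ge1$. Also $T\le4K/D$ and $\Phi\le nD/K$. Therefore
$$RT\lambda^2\le\frac{\gamma^2n}{10},\qquad N\le\frac{3\Lambda}{\gamma R},\qquad 2\Lambda+RN\le\frac{5\Lambda}{\gamma}\le\frac{10RT\lambda^2}{\gamma}\le\gamma n.\tag{2}$$
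In particular, a district has at most $\gamma n$ workers, and $h\le\lambda$.

Let $s^2=\sigma^2/(dK)$. Write $\mu=sG_0/\sqrt{\gamma n}$, and write the mean of worker $i$'s samples as $X_i=\mu+sG_i$. The vectors $G_0,\dots,G_n$ are independent standard Gaussians in $\mathbb R^d$. The differences between the samples and their means are independent of all the $G_i$. We count these differences, together with the algorithm's randomness, as *coins*.

### B.2 Proof of Theorem 1

Use the schedule of Lemma 2 and fix the output worker. Call a cluster *exposed* if one of its gadgets has $J=1$, or if the output worker ever belongs to it. Call it *hidden* otherwise. This classification depends only on the schedule.

A hidden cluster gains members only from the pool and never loses any. Its only contacts with non-members are its $T$ exits. There are at most $n/N$ clusters, so there are $m\le nT/N$ such contacts in total. By Lemma 3, the number $C$ of bits they carry satisfies $\mathbb EC\le4nd\mathcal B/\Lambda$.

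Let $n_0$ count the workers that do not start in a hidden cluster. They fall into four groups:

- The initial pools of the districts contain at most $\gamma n$ workers, because $2\Lambda\le\gamma RN$.
- Fewer than $\gamma n$ workers lie in no district.
- The output worker's cluster starts with $N\le\gamma n$ workers.
- A cluster draws $J=1$ at some point with probability at most $T/(n-1)\le\gamma$. Such clusters start with at most $\gamma n$ workers in expectation.

Hence $\mathbb En_0\le4\gamma n$. Lemma 4 and (2) now bound the speedup by
$$5\gamma n+2\ln2\left(\frac{12Nn\mathcal B}{\Lambda}+\frac{nT}{d}\right)\le n\left(5\gamma+\frac{50\mathcal B}{\gamma R}+\frac{2T}{d}\right).$$
Since $d\ge n$, (2) gives $2T/d\le\gamma$. The assumed cost satisfies $\mathcal B\le\gamma^2R/50$. So the speedup is at most $7\gamma n$. ∎

### B.3 Lemmas for the lower bound

**Proof of Lemma 1.** Let $p_t$ be formed by the $t-1$ lowest bits of $v$. Contact $t$ of the path is $\{p_t,\,p_t+2^{t-1}\}$, and $p_{t+1}$ is one of these two workers.

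We show by induction that both participants enter contact $t$ in the same state in the path as in the tree. Worker $p_t+2^{t-1}$ has had no earlier contact in either schedule. The same is true of $p_1$. For $t>1$, worker $p_t$ took part in contact $t-1$, which had the same starting states and hence the same outcome in both schedules.

The last transcripts therefore agree. The $\Lambda/2$ leaves have distinct last contacts in the tree, which gives the bound on the average. ∎

**Lemma 2.** *Algorithm 1 can be run for $T$ periods of $P$ steps. The resulting schedule can be continued so that it satisfies (A1), and (A2) with $t_{\rm mix}=3K$.*

*Proof.* **Feasibility.** The paths of one gadget use at most $(\lambda-1)h$ pool workers, and stage 4 takes one more per cluster. Over all periods, this accounts for at most $RT\lambda^2\le\Lambda$ pool workers of a district. At least $\Lambda$ are therefore always available. A period needs at most $4\lambda+1+R\lambda^2\le6R\lambda^2\le P$ steps.

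**Each period connects all pairs.** After stage 1, every cluster member has a chain to its leader. Within a gadget, the leader and every worker on the paths have a chain to $r_J$. From there the tree leads to a worker that is still in the pool when the gadget ends.

It follows that a worker with a chain into the current pool keeps this property through stage 2, even if the end of its chain joins a cluster. By the end of stage 2, every worker has such a chain. Stages 3, 4 and 5 extend these chains to the whole pool, to all leaders, and to all cluster members.

**Continuation.** Let $A$ be a set of $2^{\lfloor\log_2n\rfloor}\ge n/2$ workers. A *sweep* first averages exactly over $A$, using the matchings of a hypercube. It then matches each worker outside $A$ with a distinct member of $A$. A *block* consists of two sweeps, so it has at most $2\lambda+2\le P$ steps. After the $T$ periods, repeat blocks forever.

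From any starting distribution, one sweep leaves at least half of the mass in $A$. A second sweep gives every worker mass at least $1/(4n)$. So a block connects all pairs and contracts the $\ell_1$ distance to the uniform distribution by a factor $3/4$.

Any $D\ge2P$ consecutive steps contain a whole period or a whole block, which proves (A1). Next,
$$TP+6(2\lambda+2)\le K+D/2+D\le3K.$$
Thus any $3K$ consecutive steps contain five whole blocks. Since $2(3/4)^5<1/2$, (A2) follows. ∎

**Lemma 3.** *The expected number of bits sent in all exits is at most $4nd\mathcal B/\Lambda$.*

*Proof.* Consider one gadget, and condition on the data, the coins and the schedule before it. Gadgets running at the same time involve other workers and do not affect it. No bits are sent after step $K$, whichever schedule is drawn.

For $1\le j\le\lambda$, imagine running levels $1,\dots,j$ as the paths to $v_1,\dots,v_j$. Let $\beta_j$ be the expected number of bits in the last contact of level $j$, over the random leaves. Since $J$ is independent of the leaves,
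$$\mathbb E[\text{bits in the exit}]=\sum_{j=1}^{\lambda-1}\pi_{j+1}\beta_j=2\sum_{j=1}^{\lambda-1}\pi_j\beta_j .$$

Now suppose $J=j$ and fix $v_1,\dots,v_{j-1}$. Level $j$ starts at the same step, with the same numbering and the same states, as in the imagined run. By Lemma 1, its tree carries at least $\Lambda/2$ times as many bits as the last contact of the path to a uniform leaf does on average. Averaging over the earlier leaves gives
$$\mathbb E[\text{bits in the gadget}]\ge\frac\Lambda2\sum_{j=1}^{\lambda}\pi_j\beta_j .$$
So the exit carries at most a $4/\Lambda$ fraction of the gadget's expected bits. Different gadgets use different contacts, and summing over them proves the lemma. ∎

**Lemma 4.** *Suppose the schedule is independent of the data and the coins, and determines a family of disjoint hidden clusters. Call the workers currently in no hidden cluster the outside. Assume that each hidden cluster starts with $N$ workers, gains workers only from the outside, and never loses any. Assume also that the output worker is always outside.*

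*Regard the outside and each hidden cluster as one party. Suppose that $m$ contacts join different parties, that they carry $C$ bits, and that $n_0$ workers start outside. Then $\mathbb E\|Y-\mu\|^2\ge\sigma^2/(KS)$, where*
$$S=\gamma n+\mathbb En_0+\frac{2N\ln2}{d}\,\mathbb E[3C+m].$$

*Proof.* We may assume that $\mathbb EC$ and $\mathbb E\|Y\|^2$ are finite. Let $\omega$ consist of the schedule, the coins, $G_0$, and the $G_i$ of the workers that start outside. Let $\Pi$ list the transcripts of the contacts between different parties, and let $\mathcal F$ be generated by $(\omega,\Pi)$.

**Step 1: product structure.** Fix $\omega$ and a possible value $\tau$ of $\Pi$. Replay the algorithm within each party, reading the other side's moves from $\tau$.

By induction over the steps, the replayed states of outside workers depend only on $(\omega,\tau)$. The replayed states in a hidden cluster depend also on the $G_i$ of its initial members, and on nothing else. Indeed, each new member arrives from the outside with a state determined by $(\omega,\tau)$.

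The event $\Pi=\tau$ occurs exactly when every party's replayed moves agree with $\tau$. Given $\omega$, it is therefore either empty or an intersection $\bigcap_aE_{a,\tau}$, where $E_{a,\tau}$ depends only on the initial data of cluster $a$. Consequently, the clusters' initial data are independent given $\mathcal F$. Moreover $Y-\mu$ is $\mathcal F$-measurable.

**Step 2: a test vector.** Put
$$Z=\sum_{i=1}^nG_i-\sqrt{\gamma n}\,G_0 .$$
This Gaussian vector is uncorrelated with every $X_i$, so it is independent of $(X_1,\dots,X_n)$. The schedule and the coins are independent of all the $G_i$. Hence $Z$ is independent of $Y$, and
$$\mathbb E\langle Y-\mu,Z\rangle=-\mathbb E\langle\mu,Z\rangle=sd .$$
Conditioning on $\mathcal F$ and applying Cauchy–Schwarz gives
$$s^2d^2\le\mathbb E\|Y-\mu\|^2\cdot\mathbb E\big\|\mathbb E[Z\mid\mathcal F]\big\|^2.\tag{3}$$

Write $Z=Z_0+\sum_aZ_a$, where $Z_a$ sums the $G_i$ over the initial members of hidden cluster $a$. The remainder $Z_0$ is determined by $\omega$, and $\mathbb E\|Z_0\|^2=d(\gamma n+\mathbb En_0)$. Given $\omega$, the $Z_a$ are independent with law $\mathcal N(0,NI)$.

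Let $\hat Z_a=\mathbb E[Z_a\mid\mathcal F]$. Then $\mathbb E[\hat Z_a\mid\omega]=0$. For $a\ne b$, Step 1 gives
$$\mathbb E[\langle\hat Z_a,\hat Z_b\rangle\mid\omega]=\mathbb E[\langle Z_a,Z_b\rangle\mid\omega]=0 .$$
Therefore
$$\mathbb E\big\|\mathbb E[Z\mid\mathcal F]\big\|^2=d(\gamma n+\mathbb En_0)+\mathbb E\sum_a\|\hat Z_a\|^2.\tag{4}$$

**Step 3: the transcript bounds the last term.** Condition on $\omega$. For an event $E$ of probability $p>0$, a unit vector $e$ and $t>0$, Jensen's inequality gives
$$t\,\mathbb E[\langle e,Z_a\rangle\mid E]\le\ln\mathbb E\big[\exp(t\langle e,Z_a\rangle)\mid E\big]\le\frac{Nt^2}{2}+\ln\frac1p .$$
Optimizing over $t$ and $e$ yields $\|\mathbb E[Z_a\mid E]\|^2\le2N\ln(1/p)$.

Apply this to the independent events $E_{a,\tau}$. On $\{\Pi=\tau\}$ we obtain
$$\sum_a\|\hat Z_a\|^2\le2N\ln\frac1{\Pr(\Pi=\tau\mid\omega)}.$$
The expectation of the right side is $2N\ln2$ times the conditional entropy of $\Pi$ given $\omega$, in bits.

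A transcript with $b$ bits is determined by its sequence of (sender, bit) pairs, so it has a prefix-free encoding of length $3b+1$. The entropy is therefore at most $\mathbb E[3C+m]$. Thus (4) is at most $dS$, and (3) gives $\mathbb E\|Y-\mu\|^2\ge s^2d/S=\sigma^2/(KS)$. ∎

## C The Algorithms (Proof of Theorem 2)

### C.1 Setting

At the start of a merging phase, all workers know the set of $k>8$ homes. Worker $i$ holds $h_i\in\mathbb Z_q^d$, which is zero unless $i$ is a home. It also has an empty *cache* and an accumulator $z_i=0$. A worker whose cache holds a copy of $h_a$ has *color* $a$.

The phase begins with a *spreading stage*, which moves copies between caches and generates *meetings*. A meeting consists of two different colors $a,b$, a weight, and a worker that can obtain both $h_a$ and $h_b$ at that moment. The stage is deterministic given the homes and the schedule. We call it *balanced* if

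- the meetings involving any one color have total weight at most $1$, and
- all meetings together have weight at least $k/8$.

A meeting of weight $w$ is *selected* with probability $w/16$, independently of the others. Its worker $i$ then adds $h_a+h_b$ to $z_i$ and makes a record of this.

After the stage, the records are flooded for $D$ steps. Let $c_a$ count the selected meetings involving $a$, with $c_a=0$ for non-homes. Every worker sets
$$h_i\leftarrow(1-c_i)h_i+z_i.\tag{5}$$
The new homes are the old homes with $c_a\ne1$ and the workers that made a record. All workers know this set.

### C.2 Proof of Theorem 2

In case 2, Lemma 9 lets us take $D=t_{\rm mix}\lceil\log_24n\rceil$.

**Correctness.** Merging preserves $\sum_ih_i$ by Lemma 5. Lemma 8 and the Chinese remainder theorem then give every worker $u\bmod q$. We have $\|u_i-u_j\|_\infty<1/\varepsilon+1\le2/\varepsilon$, so $\|u-nu_i\|_\infty<2n/\varepsilon\le q/2$. Step 4 therefore recovers $u$ exactly. The only error comes from rounding, and it is at most $\varepsilon\theta/2$.

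**Memory.** There are $O(\ell)$ primes, each of size $O(\ell\log\ell)$. A worker keeps a constant number of vectors with $O(\ell^2)$ bits per coordinate, and it can process incoming vectors one coordinate at a time. Split the coordinates into $\Gamma=O(\ell^3)$ groups and treat the groups in turn, overwriting the model with the output. The scratch space is then at most $d/\ell$ bits, plus an amount independent of $d$. This multiplies the time by $\Gamma$ and leaves the number of data bits unchanged.

**Number of phases.** Take $k_0\ge8$. By Lemma 5, merging is unfinished after $j$ phases with probability at most $n(255/256)^j$. Allow $\lceil256\ln(n\Gamma/\delta)\rceil=O(\ell)$ phases per group, and abort if they do not suffice. The total failure probability is at most $\delta$.

**Cost.** Each phase sends $O(n)$ vectors in expectation, by Lemmas 6 and 7. Adding the transmissions of Lemma 8, the cost of the data is
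$$\ell^{O(1)}\big(1+\min\{D,k_0\}\big).$$
The control data consist of records, colors, installation counts, masses and coefficient vectors. They do not depend on $d$ or on the inputs. Sending all current control data in every contact takes $n\cdot\mathrm{poly}(\ell,\log K)$ bits in expectation.

**Time.** In case 1, use Lemma 6. The total time is at most $\ell^{c_1}D\max\{1,n/k_0\}$ for an absolute constant $c_1$. Choose
$$k_0=\max\{8,\lceil\ell^{c_1}nD/K\rceil\}.$$
If $K\ge\ell^{c_1}D$, the time is at most $K$ and the cost is $\ell^{O(1)}(1+\Phi)$.

In case 2, use Lemma 7 with $k_0=8$. The time is $\ell^{O(1)}t_{\rm mix}$ and the cost is $\ell^{O(1)}$. ∎

### C.3 Lemmas for the algorithms

**Lemma 5.** *A phase preserves $\sum_ih_i$. If its spreading stage is balanced, the new number $k'$ of homes satisfies $\mathbb Ek'\le\frac{255}{256}k$.*

*Proof.* We have $\sum_iz_i=\sum_ac_ah_a$, so (5) preserves the sum. It also leaves $h_i=0$ at every worker that is not a new home.

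Let $V$ be the number of selected meetings. Then $\sum_ac_a=2V$ and $\mathbb EV\ge k/128$. Each $c_a$ is a sum of independent Bernoulli variables, and its mean is at most $1/16$. Hence $\mathbb E[c_a(c_a-1)]\le1/256$.

For every integer $c\ge0$ we have $\mathbf 1\{c=1\}\ge c-c(c-1)$. Therefore
$$k'\le k-\#\{a:c_a=1\}+V\le k-V+\sum_ac_a(c_a-1).$$
Taking expectations gives $\mathbb Ek'\le k-k/128+k/256$. ∎

**Lemma 6.** *Under (A1) there is a balanced stage that takes at most $6Dn/k$ steps and sends at most $6n$ vectors.*

*Proof.* Let $H=\lceil2n/k\rceil\le3n/k$. To *install* color $a$ is to write $h_a$ into a cache that does not hold that color. If the cache held color $b$, this is a meeting of $a$ and $b$ with weight $1/(4H)$.

The stage has $H$ rounds. A color is *active* in a round if it was installed fewer than $H$ times before that round. Each round proceeds as follows.

1. The home of each active color installs it in its own cache, unless it is already there. Then every worker with an active color receives one permit.
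2. For $D$ steps, a worker with a permit spends it on the first partner that does not share its color, and installs its color there. If both have permits, they exchange colors. Unspent permits then expire.
3. The installations are reported by flooding for $D$ steps.

A worker that is overwritten in part 2 has no permit afterward, since it spends any permit in the same contact.

Consider an active color $a$, and let $A$ be its nonempty set of holders after part 1. If $A$ contains every worker, then $a$ has already been installed at least $n\ge H$ times. Otherwise, by (A1), part 2 has a first contact between $A$ and its complement. Until then, the members of $A$ keep their color and their permits, and no other worker has color $a$. So this contact installs $a$. After $H$ rounds, every color has been installed at least $H$ times.

In the last round in which $a$ is active, it has at most $H$ installations after part 1, and hence at most $H$ permits. So each color is installed at most $2H$ times, and at most $2kH\le6n$ vectors are sent.

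Each installation of $a$ accounts for at most two meetings involving $a$: one when the copy is written and one when it is overwritten. The weight involving $a$ is thus at most $1$. At most $n$ installations find an empty cache, so there are at least $kH-n\ge kH/2$ meetings. Their total weight is at least $k/8$. ∎

**Lemma 7.** *Under (A2) there is a balanced stage that takes $t_{\rm mix}$ steps and sends at most $26n$ vectors in expectation.*

*Proof.* Let $Q=t_{\rm mix}$ and $M=Q\lceil24n/k\rceil$. Each worker has an integer *mass* $m_i$ and an *excess* $e_i=\max\{m_i-2Q,0\}$. Every home starts with its own color and mass $M$, and the other workers start with mass $0$. A worker of mass $0$ has no color. In a contact $\{i,j\}$ of weight $w$, apply the following rules in order.

1. **Cancel.** If the workers have two different colors, subtract $g=\min\{m_i,m_j\}$ from both masses. This is a meeting of weight $g/M$. If it is selected, one worker first sends its cache to the other.
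2. **Copy.** If one mass is $0$ and the other exceeds $2Q$, the heavier worker copies its cache to the lighter one and gives it mass $Q$.
3. **Flow.** If the colors now agree, move mass $\lfloor w|e_i-e_j|\rfloor$ from the worker with the larger excess to the other.

**Transmissions.** Let $\Psi=\sum_i\min\{m_i,Q\}$. A copy raises $\Psi$ by $Q$, and a flow does not lower it. A cancellation lowers it by at most the mass destroyed. At the end, $\Psi$ is at most the surviving mass. So there are at most $kM/Q\le25n$ copies. The meetings have total weight at most $k/2$, so selected meetings add at most $k/32$ transmissions in expectation.

**Balance.** Each color starts with mass $M$, so the meetings involving it have weight at most $1$. It remains to bound the surviving mass.

Let $e_i^a$ equal $e_i$ if $i$ has color $a$, and $0$ otherwise. Rules 1 and 2 increase no $e_i^a$. If the colors do not agree after these rules, both excesses are zero. Otherwise rule 3 applies. In either case,
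$$e_i^a(\text{after})\le(1-w)\,e_i^a(\text{before})+w\,e_j^a(\text{before})+1 .$$
Let $\overline W$ be the product of the stage's gossip matrices. By induction, $e_i^a\le M\overline W_{ai}+Q$ at the end of the stage.

Let $A_a$ be the final set of workers of color $a$. These sets are disjoint, and (A2) gives $\sum_{i\in A_a}\overline W_{ai}\le|A_a|/n+1/4$. The surviving mass is therefore at most
$$3nQ+M\left(1+\frac k4\right)\le\frac{kM}8+\frac{kM}8+\frac{kM}4=\frac{kM}2 .$$
A meeting of weight $g/M$ destroys mass $2g$. So the total weight is at least $k/4$. ∎

**Lemma 8.** *Assume (A1), and let $k$ known homes hold vectors $h_a\in\mathbb F_p^d$. All workers can learn $\sum_ah_a$ in $O(Dp\log n)$ steps, each receiving $O(\min\{D,k\}\,p\log n)$ vectors with $O(\log(pn))$ bits per coordinate.*

*Proof.* Let $\mathbb F$ be the smallest extension of $\mathbb F_p$ with more than $n+1$ elements. We proceed in rounds. During a round, worker $i$ holds a vector $y_i=\sum_a\alpha_{ia}h_a\in\mathbb F^d$ and knows its coefficients. At the start of the round, $y_a=h_a$ at each home and $y_i=0$ elsewhere.

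For $D$ steps, worker $i$ receives $y_j$ from its partner $j$ exactly when the support of $\alpha_j$ is not contained in that of $\alpha_i$. It then replaces $y_i$ by $y_i+\zeta y_j$. It chooses $\zeta\ne0$ so that the new support is the union of the two supports. This is possible because each home rules out at most one nonzero $\zeta$. If both workers receive, both use the old values.

Each reception takes one step and enlarges a support, so a worker receives at most $\min\{D,k\}$ vectors in the round. By (A1), all coefficients $\alpha_{1a}$ of worker 1 are nonzero at the end.

Under a uniformly random $\mathbb F_p$-linear map $\phi:\mathbb F\to\mathbb F_p$, each nonzero element has a uniform image. So worker 1 can choose $\phi$ such that $\phi(\alpha_{1a})=1$ for at least a $1/p$ fraction of the homes. Applying $\phi$ to each coordinate, it computes
$$\phi(y_1)=\sum_a\phi(\alpha_{1a})h_a$$
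and adds this to a running total. It floods the numbers $\phi(\alpha_{1a})$ for $D$ steps. Each home replaces $h_a$ by $(1-\phi(\alpha_{1a}))h_a$, and stops being a home if this factor is zero.

The running total plus $\sum_ah_a$ is unchanged by a round, and the number of homes shrinks by a factor of at least $1-1/p$. After $\lfloor p\ln n\rfloor+1$ rounds no home remains. Worker 1 then floods the total, which each worker receives once. ∎

**Lemma 9.** *Suppose (A2) holds, with the product taken in either order. Then every entry of a product of $t_{\rm mix}\lceil\log_24n\rceil$ consecutive gossip matrices is within $1/(2n)$ of $1/n$. In particular, (A1) and both versions of (A2) hold with this window length.*

*Proof.* A vector $z$ with zero sum equals $\frac12\|z\|_1(\nu-\nu')$ for two probability vectors $\nu,\nu'$. So each window of $t_{\rm mix}$ steps at least halves its $\ell_1$ norm.

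A basis vector is within $\ell_1$ distance $2$ of $\mathbf 1/n$. After $\lceil\log_24n\rceil$ windows, the distance is at most $1/(2n)$. Since the $W_t$ are symmetric, reversing the order of the product only transposes it. Finally, a positive entry $(i,j)$ of the product implies a chain from $i$ to $j$. ∎

## D The Trade-off (Proofs of Theorem 3 and Corollary 1)

### D.1 Proof of Theorem 3

The upper bounds follow from Theorem 2, because $\ell=O(\log n)$.

For the lower bounds, we turn an averaging algorithm into an estimator for problem (1) at the same cost. Take $\gamma=1/300$ and $n\ge300$, and use the notation of Section B.1. Each worker clips the coordinates of $X_i$ to $[-b,b]$, where $b=s\sqrt n$. The workers average the clipped vectors with $\theta=3b$, and they clip the outputs in the same way. Each coordinate has three sources of error.

- **Sampling.** The mean of the $X_i$ differs from $\mu$ by $s/\sqrt n$ in root mean square.
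- **Clipping.** Clipping changes a number $x$ by at most $x^2/(4b)$. A coordinate of $X_i$ is a centered Gaussian of variance at most $2s^2$, so this error has root mean square at most $2\sqrt3s^2/(4b)\le s/\sqrt n$.
- **Averaging.** This error has mean square at most $(\theta/n)^2+(2b)^2/n^2=13s^2/n$.

Since $(2+\sqrt{13})^2<32$, the speedup is at least $n/32>7\gamma n$.

Suppose $K\le t_{\rm mix}/3$ and $\Phi\ge40\lambda^2/\gamma^2$. The schedules of Theorem 1 then satisfy (A1) and (A2), so $\mathcal B^*\ge\gamma^4\Phi/(4000\lambda^2)$.

In the remaining cases it suffices to show $\mathcal B^*=\Omega(1)$. Fix any admissible schedule, and apply Lemma 4 with every worker except the output worker as its own hidden cluster. This gives
$$\frac n{32}\le\frac n{300}+1+2\ln2\left(3n\mathcal B+\frac{nK}{d}\right).$$
For large $n$ and large $d/K$, it follows that $\mathcal B=\Omega(1)$. ∎

The same estimator can sample for half of the steps and run Algorithm 2 in the other half. So Theorem 1 is also tight for problem (1) itself, up to polylogarithmic factors, for a small constant $\gamma$ and $K\ge D\log^{c'}n$.

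### D.2 Proof of Corollary 1

Define $x_{r+1}=x_r-\hat g_r/L$, where $\hat g_r$ is the exact mean of the workers' minibatch gradients at $x_r$ after rounding to the grid $\varepsilon\theta\,\mathbb Z^d$. Unless a call to Algorithm 2 aborts, every worker computes exactly this sequence. A union bound shows that some call aborts with probability at most $\delta$. Theorem 2 gives the cost.

The rounding error has norm at most $\sqrt d\,\varepsilon\theta/2\le\sigma/(2\sqrt{nB})$. The sampling error has root mean square at most $\sigma/\sqrt{nB}$. Hence
$$\mathbb E\|\hat g_r-\nabla f(x_r)\|^2\le\frac{3\sigma^2}{nB}.$$
By smoothness,
$$f(x_{r+1})\le f(x_r)-\frac1{2L}\|\nabla f(x_r)\|^2+\frac1{2L}\|\hat g_r-\nabla f(x_r)\|^2 .$$
Take expectations, sum over $r<U$, and substitute $B=K/(2U)$. ∎
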